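# Shortest ε-Synchronizing Strings Of Probabilistic Automata & A Distribution-free Černý Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A string is ε-synchronizing for a probabilistic automaton if observing it determines the hidden state with error probability at most ε. Such strings underlie a class of entropy rate estimators, yet the available bounds on their length can be exponential in the number of states $k$. We show that the correct law is quadratic. If unequal symbol probabilities differ by at least $\eta$, then length $(1+o(1))(k-1)^2\eta^{-1}\ln(1/\epsilon)$ suffices as $\epsilon\to0$, and binary machines attain this up to a constant factor. For every ε the length is polynomial in $k$, $1/\eta$ and $\ln(1/\epsilon)$. We also prove a distribution-free result: whatever its probabilities, every machine is asymptotically synchronized by repeating one string of length $O(k^7\ln k)$. These results show how rare ε-synchronizing strings can be in a data stream.

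## I. Motivation, Background & Contribution

The entropy rate of a finite-state source is an average over its hidden states, so it is natural to estimate it by first finding the state. Chattopadhyay and Lipson [1] follow this plan for probabilistic finite state automata (PFSA). Since no finite observation need reveal the state exactly, they condition on an ε-synchronizing string. They bound its length by $O(\log 1/\epsilon)$ and the search for it by $O(1/\epsilon)$ candidates. Their error bound also depends on how often the string occurs. A distribution-free guarantee therefore requires knowing how these quantities depend on the machine.

For deterministic automata, the corresponding question is Černý's [2]: must a synchronizable automaton have a reset string of length at most $(k-1)^2$? The classical upper bound is cubic [3], [4]. Some polynomial bound is easy there, because merged states stay merged. In the probabilistic setting, progress can be undone. A string that favors one candidate state over a second may revive a third by an exponential factor. Concatenating pairwise separating strings, as in [1], does not control this effect.

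Earlier rigorous bounds study random observations. Travers and Crutchfield [5], [6] proved that the average state uncertainty decays exponentially for every machine. Berlinkov [7] showed how to approximate the associated rate constants efficiently. Wieczyński [8] recently obtained a uniform bound for classes with a prescribed separation between the laws of short futures. Averaging cannot give a polynomial bound in terms of $k$ and $\eta$: on the machines of Theorem 2, random observations need exponentially many symbols. To our knowledge, no polynomial bound was known even for $\epsilon=1/5$.

This paper makes three contributions.

1. It determines the worst-case coefficient of $\ln(1/\epsilon)$. This is at most $(k-1)^2/\eta$, and it reaches order $k^2/\eta$ on binary machines built from three coins.
2. It gives a polynomial bound for every ε.
3. It shows that repeating one string suffices, with a polynomial length bound that involves only $k$.

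### A. Key Insight

Follow the most likely candidate, and regard its rivals as a probability distribution. The leader can be steered to any state $a$, which carries the rivals to some distribution $K(a,\cdot)$. These $k$ distributions are the rows of a Markov chain. Kac's return-time formula [9] picks out two states that are close in this chain. A string separating those two must, for some placement of the leader, give it a $1/(k-1)$ share of the gain against its rivals on average.

The distribution-free result needs a different idea, since pairs of candidates may separate at arbitrarily different speeds. We measure each pair on its own scale and break all ties at random.

### B. Antecedents & Scope

Assembling distributions into an auxiliary chain recalls Hart and Schmeidler's argument for correlated equilibria [10]. Our potential is that of multiplicative weights [11],  and the tie-breaking is in the spirit of the isolation lemma [12]. Lemmas 1 and 2 adapt classical arguments [13], [14]. Pair graphs also appear in [5], [7].

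Our machines have probabilistically distinct states, so the results do not imply Černý's conjecture. The order $k^2/\eta$ is established as $\epsilon\to0$. For fixed ε, a polynomial gap remains between our bounds.

## II. Probabilistic Automata & Pairs Of States

**Notation 1.** $\Sigma$ is a finite alphabet, $\lambda$ is the empty string, and $|u|$ is the length of $u$. Constants in $O(\cdot)$ are absolute. In particular, they do not depend on $|\Sigma|$.

**Definition 1 (PFSA).** A PFSA $G=(Q,\Sigma,\delta,\tilde\pi)$ has $k=|Q|\ge2$ states. In state $q$ it emits $\sigma$ with probability $\tilde\pi(q,\sigma)$ and moves to $\delta(q,\sigma)$. Both maps extend to strings. As in [1], we require that:

- the graph of positive-probability transitions is strongly connected;
- $G$ is *minimal*, meaning that distinct states give different probabilities to some string.

A string $u$ is *admissible* from $q$ if $\tilde\pi(q,u)>0$, and then we write $qu=\delta(q,u)$. For $S\subseteq Q$, let $Su$ consist of those $qu$, $q\in S$, that are defined. Any state can be led to any other by an admissible string of length at most $k-1$.

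**Definition 2 (ε-synchronizing Strings).** Let $\wp_\lambda$ be the stationary distribution. For a string $u$ of positive probability, the posterior $\wp_u$ is the normalization of the weights
$$m_u(q')=\sum_{q:\,qu=q'}\wp_\lambda(q)\,\tilde\pi(q,u).$$
The string is *ε-synchronizing* if $\max_q\wp_u(q)\ge1-\epsilon$. The least length of such a string is $L_G(\epsilon)$.

We picture each term of this sum as a *token* that starts at $q$, follows $u$, and carries its weight along.

**Definition 3 (Gap).** $G$ has *gap* $\eta$ if any two unequal probabilities $\tilde\pi(p,\sigma)$, $\tilde\pi(q,\sigma)$ differ by at least $\eta$. Their ratio is then at least $e^\eta$. We also fix $M\ge1$ such that all positive symbol probabilities are at least $e^{-M}$.

**Lemma 1 (Separating Two States).** For $p\ne q$ there is a string $u$, admissible from $p$, with $|u|\le k-1$ and $\tilde\pi(p,u)\ge e^\eta\tilde\pi(q,u)$.

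*Proof.* Write $p\equiv_j q$ if the two states give equal probabilities to all strings of length at most $j$. Then $p\equiv_{j+1}q$ exactly when their symbol distributions agree and $p\sigma\equiv_j q\sigma$ for every admissible $\sigma$. Hence these partitions refine strictly until they stabilize. By minimality, $\equiv_{k-1}$ is equality.

Let $v\sigma$ be a shortest string on which $p$ and $q$ disagree. Both give $v$ the same positive probability, and $pv,qv$ have different symbol distributions. Some symbol $\sigma'$ is therefore more likely at $pv$. Take $u=v\sigma'$. ∎

### A. Configurations

We first merge or eliminate as many tokens as possible.

**Lemma 2 (Minimal Images).** There is a string $w$ with $|w|\le k(k-1)^2$ such that $R=Qw$ is nonempty and $|Ru|\in\{0,|R|\}$ for all $u$. Call the nonempty sets $Ru$ *configurations*. Then:

(a) A string admissible from one state of a configuration is admissible from all its states, and maps it bijectively onto a configuration.

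(b) For $q\in Q$ and $a\in R$, some string $t(q,a)$ of length at most $k^3$ leads $q$ to $a$ and maps $Q$ into $R$. It maps every configuration containing $q$ onto $R$.

(c) If $u$ is admissible from a configuration $S$, then some extension $uv$ fixes $S$ pointwise.

*Proof.* Start with $S=Q$. Suppose $0<|Su|<|S|$ for some $u$. Then there are distinct $p,q\in S$ such that $pu$ is defined, while $qu$ is undefined or equal to $pu$. A shortest string with this property repeats no ordered pair of states, so it has length at most $k(k-1)$. Apply it to $S$ and repeat. After at most $k-1$ steps we have $w$, and (a) follows.

For (b), lead $q$ to a state $a'$ with $a'w=a$, and then apply $w$. For (c), write $S=Ru_0$ and choose $q\in Su$, $a\in R$. The string $u\,t(q,a)\,u_0$ permutes $S$, so one of its positive powers fixes $S$ pointwise. ∎

Put $r=|R|$. If $r=1$, then $w$ synchronizes exactly. We assume $r\ge2$ unless stated otherwise.

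### B. The Pair Graph

**Definition 4 (Pair Rate).** The vertices of the *pair graph* are the ordered pairs of distinct states that lie in a common configuration. An admissible string $u$ gives a walk from $(x,y)$ to $(xu,yu)$ with additive weight
$$d(x,y;u)=\ln\frac{\tilde\pi(x,u)}{\tilde\pi(y,u)},\qquad |d(x,y;u)|\le M|u|.$$
By Lemma 2, this graph is a disjoint union of strongly connected components. Let $\Delta(x,y)$ be the largest mean weight of a cycle in the component of $(x,y)$. The *pair rate* is $\Delta=\min_{(x,y)}\Delta(x,y)$.

**Lemma 3 (Properties Of The Pair Rate).** We have $\eta/(k-1)\le\Delta\le M$. For each vertex $(x,y)$:

(a) $d(x,y;u)\le\Delta(x,y)|u|+k^2M$ for all admissible $u$.

(b) For each $\Lambda\ge2k^2$, some string $V$ with $|V|\le\Lambda$ has $d(x,y;V)\ge\Delta\Lambda-3k^2M$.

*Proof.* A walk decomposes into simple cycles and a path with fewer than $k^2$ edges. This gives (a) with $\max\{\Delta(x,y),0\}$ in place of $\Delta(x,y)$. Applying Lemma 1 $N$ times gives a walk of length at most $N(k-1)$ and weight at least $N\eta$. Letting $N\to\infty$ shows that $\Delta(x,y)\ge\eta/(k-1)$, which also proves (a). Clearly $\Delta\le M$.

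For (b), take a shortest path to an optimal simple cycle, and repeat the cycle as often as fits. The path has weight at least $-k^2M$, and the repetitions cover at least $\Lambda-2k^2$ symbols. ∎

## III. Synchronization Length For PFSA-generated Processes

The passage from one rival to all rivals rests on the following fact.

**Lemma 4 (Return-time Inequality).** Let $K$ be a stochastic matrix on $Q$ with zero diagonal, and let $C$ be a recurrent class. There are $x,y\in C$ with $K(y,x)>0$ such that every $f:C\to\mathbb R$ satisfies
$$f(x)-f(y)\le(k-1)\max_{a\in C}\big(f(a)-Kf(a)\big).$$

*Proof.* Choose $y\in C$ with stationary mass at least $1/k$. By Kac's formula, its mean return time is the reciprocal of that mass. If $\tau$ is the hitting time of $y$, then
$$1+\sum_{x\ne y}K(y,x)\,\mathbb E_x\tau\le k.$$
Since $K(y,y)=0$, some $x$ with $K(y,x)>0$ has $\mathbb E_x\tau\le k-1$.

Let $\theta=\max_C(f-Kf)$. It is nonnegative because $f-Kf$ has stationary mean zero. Along the chain $(X_t)$, the process $f(X_t)+\theta t$ is a submartingale. Optional stopping gives $f(x)\le f(y)+\theta\,\mathbb E_x\tau$. ∎

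**Theorem 1 (Pairs Control Synchronization).** For $0<\gamma\le1/6$ and $0<\epsilon\le1/2$,
$$\frac1\Delta\ln\frac1\epsilon-C_G\;\le\;L_G(\epsilon)\;\le\;(1+8\gamma)\frac{k-1}{\Delta}\ln\frac1\epsilon+O\!\left(\frac{M^2k^3\ln k}{\gamma^2\Delta^2}\right),$$
where $C_G$ does not depend on ε.

*Proof.* For the upper bound, set
$$\Lambda=\Big\lceil\frac{3k^2M}{\gamma\Delta}\Big\rceil,\qquad \beta=\frac{\gamma}{M\Lambda},\qquad \mu=\frac{(1-3\gamma)\Delta\Lambda}{k-1}.$$
Apply $w$, adding the weights of merged tokens. Call a heaviest remaining token the *leader*. It keeps this title throughout. When the tokens occupy a configuration $S$ with weights $m_b$, and the leader is at $o$, define
$$\Psi=\sum_{b\in S\setminus\{o\}}(m_b/m_o)^\beta .$$
Initially $\Psi\le k$.

*Claim A. In any such situation, some admissible string of length at most $(1+\gamma)\Lambda$ multiplies $\Psi$ by at most $e^{-\beta\mu}$.*

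For each $a\in Q$, choose a string $t_a$ of length less than $k$ leading $o$ to $a$. Define
$$K(a,bt_a)=(m_b/m_o)^\beta/\Psi\qquad(b\in S\setminus\{o\}),$$
with all other entries zero. By Lemma 2(a), $K$ is stochastic with zero diagonal, and any two states joined by a positive entry lie in a common configuration.

Take $C,x,y$ from Lemma 4. Then $(x,y)$ is a vertex of the pair graph, so Lemma 3(b) supplies $V$ with
$$|V|\le\Lambda,\qquad d(x,y;V)\ge(1-\gamma)\Delta\Lambda.$$
Admissibility passes along the positive entries of $K$. Hence $V$ is admissible from every state of $C$.

Put $f(a)=\tilde\pi(a,V)^\beta$. On $C$, its values lie in $[e^{-\gamma},1]$. Therefore
$$f(x)-f(y)\ge f(y)\,\beta\,d(x,y;V)\ge(1-2\gamma)\beta\Delta\Lambda.$$
By Lemma 4 and $f\le1$, some $a\in C$ satisfies
$$\frac{Kf(a)}{f(a)}\le1-\frac{(1-2\gamma)\beta\Delta\Lambda}{k-1}.$$

Append $t_aV$. The prefix $t_a$ changes each log weight ratio by at most $kM\le\gamma\Delta\Lambda/(k-1)$. Thus the new potential $\Psi'$ satisfies
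$$\frac{\Psi'}{\Psi}\le e^{\beta kM}\,\frac{Kf(a)}{f(a)}\le e^{-\beta\mu}.$$
Since $k\le\gamma\Lambda$, Claim A follows.

As $\beta\le1$, after $J$ applications of the claim we have
$$\sum_{b\ne o}\frac{m_b}{m_o}\le\Psi^{1/\beta}\le k^{1/\beta}e^{-J\mu}.$$
So $J=\lceil(\ln(1/\epsilon)+\beta^{-1}\ln k)/\mu\rceil$ suffices. The total length is at most $k^3+(1+\gamma)\Lambda J$. Substituting the parameters, and using $(1+\gamma)/(1-3\gamma)\le1+8\gamma$, gives the upper bound.

For the lower bound, let $u$ be ε-synchronizing. Some token ending in the most likely state carries at least $1/(2k)$ of the total weight. Let it start at $q$. Choose $(x,y)$ with $\Delta(x,y)=\Delta$, and lead $x$ to $q$. This produces a vertex $(q,q')$ in the same component. The token from $q'$ ends in a different state, so Lemma 3(a) yields
$$\epsilon\ge\frac{\min_p\wp_\lambda(p)}{2k}\,e^{-\Delta|u|-k^2M}.$$
Taking logarithms gives the lower bound. ∎

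Lemma 3 and Theorem 1 each contribute a factor $k-1$. The next machine incurs both. Its states come in twins, which can be told apart only after a long password. Reading the password makes both twins unlikely, and repairing that loss is slow.

**Definition 5 (Toll Machine).** Fix $n\ge3$ and $0<\eta\le1/8$. The *password* is
$$P=P_0\cdots P_{2n-2}=0^{n-1}\,1\,0^{n-1}.$$
A state $(j,\varphi,\tau)$ consists of a position $j\in\{0,\dots,2n-1\}$, a flag bit $\varphi$ and a twin bit $\tau$. We require $\varphi=1$ when $j=0$, so $k=8n-2$. On symbol $\sigma\in\{0,1\}$,
$$(j,\varphi,\tau)\mapsto\begin{cases}(j+1,\ \varphi\cdot\mathbf 1[\sigma=P_j],\ \tau),&j\le2n-2,\\ (0,\ 1,\ \tau\oplus\varphi),&j=2n-1.\end{cases}$$
The states with $\varphi=1$ and $j\ge n$ are *biased*. They emit 0 with probability $\frac12-\eta$, except that $(2n-1,1,1)$ does so with probability $\frac12+\eta$. All other states use a fair coin. States that differ only in $\tau$ are *twins*.

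**Theorem 2 (Quadratic Lower Bound).** The toll machine is a PFSA with gap $\eta$. For $\epsilon\le1/5$, every ε-synchronizing string contains $P$, and
$$L_G(\epsilon)\ge2^{-13}\,\frac{k^2}{\eta}\ln\frac1\epsilon.$$
If $\wp_{z^m}$ converges to a point mass as $m\to\infty$, then $|z|\ge k^2/192$.

*Proof.* Every state reaches position 0. From $(0,1,\tau)$ we can reach all states with twin bit $\tau$, and the password flips that bit. Hence the graph is strongly connected. The gap is evident.

For minimality, suppose two states generate the same law. They then have the same coin after every string. Lead one from a fair state to a biased state. This happens only on entering position $n$, so their positions agree. If their flags differed, continuing the password would leave exactly one of them in a biased state. If they were twins, we could lead them to the two flagged states at position $2n-1$, whose coins differ. So the states are equal.

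Each position has stationary mass $1/(2n)$. At a nonzero position, at least half of that mass is unflagged. Exchanging all twins preserves the state transition matrix, so twins have equal stationary mass.

Now fix a string $u$, and multiply all token weights by $2^{|u|}$. A step from a fair state then contributes a factor 1. A step from a biased state contributes $1\pm2\eta\in[e^{-\alpha},e^{\alpha}]$, where
$$\alpha=-\ln(1-2\eta)\le8\eta/3\le1/3.$$

*Cohort* $i$ consists of the tokens that start at position $i$. Its *laps* are the segments of $u$ of length $2n$ that begin when it is at position 0. The last lap may be cut short. Let $E_i$ count the laps beginning with $0^{n-1}1$, and let $F_i$ count those beginning with $P$. Occurrences of $0^{n-1}1$ cannot overlap, so
$$E:=\sum_iE_i\le|u|/n.\tag{1}$$

A run through biased states has at most one factor exceeding 1, since such a factor ends the run. Thus the segment before the first lap contributes at most $e^\alpha$. It contributes exactly 1 to a token that starts unflagged or at position 0. A lap counted by $E_i$ contributes between $e^{-n\alpha}$ and $e^\alpha$, and at most $e^{\alpha-(n-1)\alpha}$ if it is also counted by $F_i$. Other laps contribute 1. The total weight $W_i$ of cohort $i$ therefore satisfies
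$$\tfrac12e^{-n\alpha E_i}\le2nW_i\le e^{\alpha(1+E_i-(n-1)F_i)}.\tag{2}$$

Suppose $u$ is ε-synchronizing, with the most likely state in cohort $i$. Put $g=\ln\frac{1-\epsilon}{\epsilon}$, so that $g\ge\ln4\ge4\alpha$. Twin tokens remain twins. Their factors differ only on leaving a flagged state at position $2n-1$, which happens at most $F_i+1$ times. Comparing the most likely state with its twin gives $g\le2\alpha(F_i+1)$, and hence
$$F_i\ge\frac g{4\alpha}\ge1.\tag{3}$$
In particular, $u$ contains $P$.

Some other cohort $i'$ has $E_{i'}\le E/n$. Since $W_i\ge2W_{i'}$, Eq. (2) gives $1+2E\ge(n-1)F_i$. By Eq. (1),
$$|u|\ge\frac n2\big((n-1)F_i-1\big)\ge\frac{n^2F_i}{6}.\tag{4}$$
The length bound follows from Eq. (3), $g\ge\frac12\ln(1/\epsilon)$ and $n\ge k/8$.

Finally, suppose $\wp_{z^m}$ converges to a point mass. One copy of $z$ changes the ratio of two cohort weights by a bounded factor, so the winning cohort $i$ is eventually constant. Its position is also eventually constant, so $2n$ divides $|z|$. Its laps are therefore periodic, and Eq. (3) gives at least one password per period. Thus $F_i\ge m-1$ for $u=z^m$. Dividing Eq. (4) by $m$ and letting $m\to\infty$ yields $|z|\ge n(n-1)/2\ge k^2/192$. ∎

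We now remove the dependence on the probabilities. Define the *scale* of a pair by
$$\rho(x,y)=\max\{\Delta(x,y),\Delta(y,x)\}>0.$$
It is symmetric and constant on components. It equals the largest absolute mean weight of a closed walk in the component of $(x,y)$.

**Lemma 5 (Reduced Log Ratios).** There is an antisymmetric function $H$ on the pair graph such that
$$D_{xy}(u)=d(x,y;u)-H(xu,yu)+H(x,y)$$
has the following properties for admissible $u$:

(a) $|D_{xy}(u)|\le(|u|+4k^2)\,\rho(x,y)$.

(b) For distinct $a,b,c\in R$,
$$|D_{ab}(u)+D_{bc}(u)+D_{ca}(u)|\le3k^3\big(\rho(a,b)+\rho(b,c)+\rho(c,a)\big).$$

*Proof.* Choose a root in each component. For a vertex $X$, let $A_X$ be a shortest path from its root to $X$, and let $B_X$ be a shortest path back. Put $H_0(X)=d(A_X)$. For a walk $W$ from $X$ to $Y$,
$$d(W)-H_0(Y)+H_0(X)=d(A_XWB_Y)-d(A_YB_Y).$$
The two closed walks on the right have total length at most $|W|+4k^2$. This proves (a) for $H_0$. Since $d$ is antisymmetric and $\rho$ is symmetric, (a) also holds for $H(x,y)=\frac12\big(H_0(x,y)-H_0(y,x)\big)$.

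In (b) the terms $d$ cancel, so the sum depends only on the initial and final triples. Replace $u$ by a shortest string with the same effect on the triple. Its length is at most $k^3$. Now apply (a), using $4k^2\le2k^3$. ∎

**Lemma 6 (Breaking All Ties).** Let $T\ge k^2$. For each two-element subset of $R$, fix an ordering $(x,y)$ and any function $h_{xy}:R^2\to\mathbb R$. There is a string $U$ of length $O(Tk^4\ln k)$ with $RU=R$ such that, for all these pairs,
$$|d(x,y;U)-h_{xy}(xU,yU)|>T\rho(x,y).$$

*Proof.* Put $N=\binom r2$. For each of the $N$ pairs $e=(x,y)$, choose a simple cycle $c_e$ of absolute mean weight $\rho(x,y)$ in its component, and a shortest path $p_e$ from $e$ to that cycle. Both have length at most $k^2$.

In one *round*, choose $e=(x,y)$ uniformly, choose $j$ uniformly from $\{1,\dots,\lceil12TN/|c_e|\rceil\}$, and write
$$p_e\,c_e^{\,j}\,t(xp_e,x).$$
This string permutes $R$ and has length $O(Tk^2)$. The images of $x$ and $y$ do not depend on $j$. Let $U$ consist of $\lceil N\ln(4N)\rceil$ independent rounds.

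Fix two tokens, and let $\rho$ be their scale. Each round selects their current positions with probability $1/N$. So they are never selected with probability at most $1/(4N)$.

Otherwise, consider the first round that selects them, and condition on all choices except its exponent $j$. This exponent is still uniform. The positions of the two tokens after this round do not depend on $j$, and neither do their later paths. Their final value of $d-h$ is therefore an affine function of $j$ with slope $\pm|c_e|\rho$. It lies in $[-T\rho,T\rho]$ with probability at most
$$\frac{2T/|c_e|+1}{12TN/|c_e|}\le\frac1{4N}.$$
By a union bound, $U$ succeeds for all pairs with probability at least $1/2$. ∎

**Theorem 3 (Distribution-free Synchronization).** Every PFSA has a string $z$ of length $O(k^7\ln k)$ such that $\wp_{z^m}$ converges exponentially fast to a point mass.

*Proof.* If $r=1$, take $z=t(a,a)$ with $R=\{a\}$. Otherwise apply Lemma 6 with $T=3k^3$ and $h_{xy}(p,q)=H(p,q)-H(x,y)$. This gives $U$ with
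$$|D_{xy}(U)|>3k^3\rho(x,y)\qquad\text{for all distinct }x,y\in R.\tag{5}$$

Say that $x$ beats $y$ if $D_{xy}(U)>0$. By antisymmetry, this defines a tournament. Lemma 5(b) and Eq. (5) exclude directed triangles. The tournament is thus transitive, and some $a\in R$ beats all other states of $R$.

Set $z=U\,t(aU,a)$. It maps $Q$ onto $R$, permutes $R$ and fixes $a$. The function $D$ is additive along walks. By Lemma 5(a), the suffix changes $D_{ab}$ by at most $3k^3\rho(a,b)$. Hence $D_{ab}(z)>0$ for all $b\in R\setminus\{a\}$.

If $b\ne a$ lies on a cycle of $z$ of length $\ell$, the terms $H$ telescope, giving
$$d(a,b;z^\ell)=\sum_{i=0}^{\ell-1}D_{a,\,bz^i}(z)>0.$$
So under repetition of $z$, the weight of every rival decays exponentially relative to the weight at $a$. ∎

Theorem 3 has a purely algebraic form. Call a matrix *proximal* if it has a simple eigenvalue of strictly larger modulus than all others.

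**Corollary 1 (To Theorem 3).** Consider finitely many nonnegative $k\times k$ matrices, $k\ge2$, with irreducible sum and at most one nonzero entry in each row. If some product of them is proximal, then so is some product with $O(k^7\ln k)$ factors.

*Proof.* Regard the matrices as a weighted automaton. The nonzero eigenvalues of a product come from its cycles: a cycle of length $\ell$ and weight $W$ contributes the $\ell$-th roots of $W$. So a product is proximal exactly when it has a fixed state whose weight exceeds the geometric mean weight of every other cycle.

Lemmas 2, 5 and 6 and the construction in Theorem 3 use stochasticity and minimality only to ensure that $\rho>0$. To verify this here, let $a$ be the dominant fixed state of a proximal product. From any vertex $(x,y)$, lead $x$ to $a$ and repeat that product. The second token eventually follows another cycle, which gives a closed walk of positive weight. ∎

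**Theorem 4 (Main Theorem).** Let $G$ be a PFSA with $k$ states and gap $\eta$, over any alphabet, and let $0<\epsilon\le1/2$.

(i) For every $0<\gamma\le1$,
$$L_G(\epsilon)\le(1+\gamma)\frac{(k-1)^2}{\eta}\ln\frac1\epsilon+O\!\left(\frac{M^2k^5\ln k}{\gamma^2\eta^2}\right).$$

(ii) Regardless of $M$,
$$L_G(\epsilon)=O\!\left(k^5\ln k\,\Big(k+\frac1\eta\ln\frac k\epsilon\Big)\right).$$

(iii) Regardless of $M$ and $\eta$, some string of length $O(k^7\ln k)$ has powers whose posteriors converge exponentially fast to a point mass.

(iv) For every $k=8n-2\ge22$ and $\eta\le1/8$, some binary machine has $L_G(\epsilon)\ge2^{-13}k^2\eta^{-1}\ln(1/\epsilon)$ for all $\epsilon\le1/5$. On that machine, any string as in (iii) has length at least $k^2/192$.

*Proof.* Parts (iii) and (iv) are Theorems 3 and 2. If $r=1$, the string $w$ gives (i) and (ii). If $r\ge2$, part (i) follows from Theorem 1, applied with $\gamma/8$, and Lemma 3.

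For (ii), apply Lemma 6 with
$$h_{xy}\equiv\ln\frac{m_w(y)}{m_w(x)},\qquad T=k^2+\frac k\eta\ln\frac k\epsilon.$$
Since $\rho\ge\eta/k$, any two weights after $wU$ differ by a factor exceeding $k/\epsilon$. The largest therefore has posterior probability at least $1-\epsilon$. ∎

**Remark 1.** The lower bound uses no rare symbols. All probabilities of the toll machine lie in $[3/8,5/8]$, so one may take $M=1$.

## IV. Algorithmic Implementation

The proof of Theorem 1 gives a greedy procedure. Its input is the machine itself.

> **Algorithm 1: Construction of an ε-synchronizing string**
>
> 1. Compute $w$ as in Lemma 2. If $r=1$, return $w$.
> 2. Find an optimal cycle in each component of the pair graph, using Karp's algorithm [15]. Compute $\Delta$, $\Lambda$ and $\beta$.
> 3. For each vertex $(x,y)$, form the string $V_{xy}$ of Lemma 3(b).
> 4. Set $u\leftarrow w$, and make a heaviest token the leader.
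> 5. While $\max\wp_u<1-\epsilon$, append to $u$ the admissible string $t_aV_{xy}$ that minimizes $\Psi$. Here $t_a$ is a shortest path from the leader's current state to $a$.
> 6. Return $u$.

Each iteration examines at most $k^3$ strings. By Claim A, the output obeys the upper bound of Theorem 1. The number of real arithmetic operations is polynomial in $k$, $|\Sigma|$ and that bound. As $\epsilon\to0$, the output is within a factor $(1+8\gamma)(k-1)+o(1)$ of the shortest string for the given machine.

### A. Application To Entropy Rate Estimation

An estimator that conditions on a string needs that string to recur in the data. Let $p_0(\epsilon)$ be the largest stationary probability of an ε-synchronizing string.

**Corollary 2 (To Theorem 4).** For every PFSA there is $c_G>0$ such that, for all $\epsilon\le1/2$,
$$p_0(\epsilon)\ge c_G\,\epsilon^{2M(k-1)^2/\eta}.$$
For the toll machine, put $\kappa=2^{-15}k^2/\eta$ and let $\epsilon\le1/5$. Then $p_0(\epsilon)\le\epsilon^\kappa$, and a generated stream $s$ satisfies
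$$\Pr(\text{some ε-synchronizing string occurs twice in }s)\le|s|^2\epsilon^\kappa,$$
$$\Pr(s\text{ is ε-synchronizing})\le|s|\,(5/8)^{2n-1}.$$

*Proof.* A string $u$ of positive probability has probability at least $e^{-M|u|}\min_q\wp_\lambda(q)$. Theorem 4(i) with $\gamma=1$ gives the first bound.

In the toll machine, each symbol has conditional probability at most $5/8$ given the past. With $L=L_G(\epsilon)$, Theorem 2 gives $(5/8)^L\le\epsilon^\kappa$. This bounds $p_0(\epsilon)$. It also bounds the probability that two specified segments of length $L$ agree, even if they overlap, because each symbol of the later segment must match a symbol already emitted. Summing over pairs of segments gives the bound on repeats. The last bound holds because an ε-synchronizing string contains $P$. ∎

The convergence rate in [1] is obtained by taking ε of order $|s|^{-1/3}$. On a toll machine with $k^2/\eta\ge2^{18}$, with probability tending to one, no string of that accuracy occurs even twice. The synchronization step therefore cannot support that choice of ε for all sources. This conclusion concerns conditioning on a fixed synchronizing string, and it is not a lower bound for arbitrary entropy estimators.

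## V. Summary & Conclusion

We have determined the worst-case speed at which a chosen string can reveal the state of a probabilistic automaton. Asymptotically, each factor $e$ in the error probability costs at most $(k-1)^2/\eta$ symbols, and this order is necessary over a binary alphabet. A greedy algorithm achieves this coefficient within any factor $1+\gamma$, after a polynomial overhead. The length of a string whose repetition synchronizes is polynomial in $k$ alone. The frequency of ε-synchronizing strings, in contrast, has no distribution-free polynomial bound.

Two exponents remain open. For fixed $\epsilon\le1/5$, $\eta\le1/8$ and $M$, the worst-case length lies between order $k^2$ and $k^5\ln k$. The worst-case length of the repeated string lies between order $k^2$ and $k^7\ln k$.
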